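# A NEARLY BAYES INDEX PLAN FOR SEQUENTIAL DESIGN WITH TWO SIMPLE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A statistician must decide between simple hypotheses $H_0$ and $H_1$, and at each stage may either stop or pay for one of $m$ experiments. Haggstrom [7] proved that a Bayes procedure continues while the posterior probability of $H_0$ lies in an interval, and performs experiment $k$ when that probability lies in a certain set $\Lambda_k$. He left open the determination of these sets and of the Bayes risk. As a substitute he proposed choosing the experiment that would be best if it had to be used exclusively. He compared this proposal, in a dosage problem, with the plan of Bradt and Karlin [2].

We give an explicit solution which, under a moment condition, is in error by at most the cost of a bounded number of observations.

Let $X_j$ be the log likelihood ratio of $H_1$ to $H_0$ in experiment $j$. The information numbers $I_{0j}=-E_0X_j$ and $I_{1j}=E_1X_j$ are assumed positive and finite. The experiment costs $c_{ij}\ge0$ when $H_i$ is true, where $c_{0j}+c_{1j}>0$. For a probability $\lambda$ of $H_0$, put

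$$q_j(\lambda)=\lambda\frac{c_{0j}}{I_{0j}}+(1-\lambda)\frac{c_{1j}}{I_{1j}},\qquad q=\min_jq_j. \tag{1}$$

Thus $q_j$ is the expected price of a unit of information. An *index plan* always performs an experiment whose price is least at the current posterior probability. It does not depend on the losses.

Let $h(\lambda)$ be the risk of the best immediate decision, and let $\Psi''(\lambda)=q(\lambda)/[\lambda(1-\lambda)]^2$. Writing vex for the greatest convex minorant on $(0,1)$, define

$$\bar\rho=\operatorname{vex}(h+\Psi)-\Psi . \tag{2}$$

Section 3 shows, with no further assumption, that the Bayes risk $\rho$ is at least $\bar\rho$. The upper bound uses the following condition, in which $\iota_j=\min(I_{0j},I_{1j})$ and $\kappa\ge1$:

$$(E_i|X_j|^p)^{1/p}\le\kappa\max(\iota_j^{1/2},\iota_j)\qquad\text{for all } i,j. \tag{M}$$

This restricts the shape of the distributions but allows the hypotheses to be arbitrarily close. The main result, proved in Section 4, is that if (M) holds with $p>4$, then an index plan with an explicit stopping rule has risk $r$ satisfying

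$$\bar\rho\le\rho\le r\le\bar\rho+C(p,\kappa)\max_{i,j}c_{ij}.$$

The constant does not depend on the prior probability, the losses, the costs, the number of experiments, or their information numbers. When costs do not depend on the hypothesis, the Bradt–Karlin plan satisfies a bound of the same form.

Section 5 gives, under the same condition, an approximate Wald–Wolfowitz theorem for the design case. For given error probabilities, it determines to within an additive constant how often each experiment must be used under each hypothesis.

Section 6 contains the negative results. In normal dosage problems whose Bayes risk is of order $n$ observations, Haggstrom's plan, Chernoff's plan [4], and the plan that maximizes expected Shannon information [14] can each waste at least order $\sqrt n$ observations, whatever the stopping rule. Among greedy plans based on a smooth uncertainty function [5], only that of Bradt and Karlin escapes this loss. The requirement $p>4$ is sharp: at $p=4$ the worst excess risk of an index plan is of order $\log n$.

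The closest earlier results concern two separate limits. Chernoff [4], Keener [8], [9], and Lalley and Lorden [11] fix the experiments and let the cost tend to zero. In that limit some of their results are finer than ours and allow more hypotheses, but their error terms depend on the experiments, as do those of Naghshvar and Javidi [17]. Araman and Caldentey [1] let the experiments become weak and obtain a first-order diffusion solution. Our additive bound holds in both limits and between them.

Li and Liu [12] bound the sample size needed to reproduce a terminal experiment from one fixed source, with a remainder uniform in the terminal experiment. For larger numbers of hypotheses, [21] shows that the information numbers need not determine even the order of the second term of the sample size.

Several ingredients are classical. The expression $q_j$ is the leading coefficient in Wald's approximation [18] to the risk of using experiment $j$ alone, and Whittle [20] studied approximate solutions of the design problem. Formulas like (2) are known for Brownian observations; see Morris and Strack [16]. Lemma 2.1 combines the integral representation of information numbers [13] with the potentials used in embedding theory [3]. Lemma 4.1 plays the part that Lorden's inequality [15] plays for a single random walk.

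**2. Preliminaries.** Each experiment has mutually absolutely continuous distributions under the two hypotheses, and successive performances are independent given the hypothesis. We assume that $h$ is the minimum of finitely many nonnegative linear functions on $[0,1]$. For a test with losses $w_0,w_1$, it is $\min[w_0\lambda,w_1(1-\lambda)]$.

Fix a prior probability $\lambda\in(0,1)$ and put $E=\lambda E_0+(1-\lambda)E_1$. A *plan* chooses the experiment $j_n$ to be performed after $n$ observations. A *procedure* is a plan together with a stopping time $N$ that is finite a.e. under both hypotheses. It is a control variable in the sense of [7], with an initial randomization allowed. If $\lambda_n$ is the posterior probability after $n$ observations, the risk is

$$r=Eh(\lambda_N)+E\sum_{n<N}[\lambda_nc_{0j_n}+(1-\lambda_n)c_{1j_n}],$$

and $\rho(\lambda)$ is its infimum. We write

$$x=\log\frac{1-\lambda}{\lambda},\qquad x_n=\log\frac{1-\lambda_n}{\lambda_n},\qquad u(y)=\frac1{1+e^y},\qquad \omega(u)=u(1-u).$$

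Each observation multiplies the conditional expectation of $\omega(\lambda_n)^{1/2}$ by the Hellinger affinity of the experiment, which is less than 1. Hence a procedure that continues only while $\lambda_n$ is in a compact subset of $(0,1)$ has a sample size with geometrically bounded tails.

The *profile* of an experiment with equivalent densities $p_0,p_1$ and log likelihood ratio $X$ is the pair of functions

$$k_1(s)=\begin{cases}\int(p_1-e^sp_0)^+,&s\ge0,\\[2pt] \int(e^sp_0-p_1)^+,&s\le0,\end{cases}\qquad\quad k_0(s)=e^{-s}k_1(s).$$

Interchanging the hypotheses interchanges $k_0(s)$ and $k_1(-s)$. We refer to this fact as symmetry.

LEMMA 2.1. (a) *We have $0\le k_i\le1$, and $\int k_i\,ds$ is the information number under $H_i$. For $s\le0$,*

$$k_1(s)\le k_0(s)\le E_0\min[1,(s-X)^+].$$

*The function $k_0$ is nondecreasing with slope at most 1 on $(-\infty,0]$, and nonincreasing on $[0,\infty)$.*

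(b) *Let $\lambda'$ be the posterior probability after the experiment. Put $k=\lambda k_0+(1-\lambda)k_1$ and $u=u(x+s)$. Then*

$$uk(s)=\lambda k_0(s),\qquad(1-u)k(s)=(1-\lambda)k_1(s), \tag{3}$$

$$2\omega(u)k(s)=E|\lambda'-u|-|\lambda-u|. \tag{4}$$

(c) *If $U$ is a second indefinite integral of $v/\omega^2$, where $v\ge0$ is locally bounded on $(0,1)$, then*

$$EU(\lambda')-U(\lambda)=\int v(u(x+s))\,k(s)\,ds.$$

PROOF. (a) At a fixed sample point, integrating over $s$ gives $p_1X-p_1+p_0$ for $k_1$ and $p_1-p_0-p_0X$ for $k_0$. Their integrals over the sample space are the information numbers. The other assertions follow from the definition and from $k_0(s)=E_0(1-e^{X-s})^+$ for $s\le0$.

(b) Equations (3) follow from $k=\lambda(1+e^{x+s})k_0$. If $s\ge0$, half the right side of (4) is

$$E(u-\lambda')^+=\int[u(1-\lambda)p_1-(1-u)\lambda p_0]^+=u(1-\lambda)k_1(s)=\omega(u)k(s).$$

The case $s\le0$ is symmetric.

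(c) By Taylor's formula and $E\lambda'=\lambda$, the left side equals

$$\int_0^\lambda E(u-\lambda')^+U''(u)\,du+\int_\lambda^1E(\lambda'-u)^+U''(u)\,du.$$

Now use (4) and $|du|=\omega(u)\,ds$.

Let $k_{0j},k_{1j}$ be the profile of experiment $j$, and put

$$k^{(n)}(y)=\lambda_nk_{0j_n}(y-x_n)+(1-\lambda_n)k_{1j_n}(y-x_n).$$

The complete record of a procedure is itself an experiment with equivalent distributions. Denote its profile, evaluated at $y-x$, by $L_0(y),L_1(y)$, and put $L=\lambda L_0+(1-\lambda)L_1$. In particular, these three functions are at most 1.

LEMMA 2.2. *For every procedure,*

$$L(y)=E\sum_{n<N}k^{(n)}(y),\qquad L_i(y)=E_i\sum_{n<N}k_{ij_n}(y-x_n).$$

PROOF. Apply (4) conditionally at each stage with $u=u(y)$, and sum over $n<\min(N,M)$. The right sides telescope. Letting $M\to\infty$ and applying (4) to the complete record gives the first formula. Multiplying it by $u$ or $1-u$ and using (3) gives the second.

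**3. The risk of an arbitrary procedure.** Put $q^*=\max_{[0,1]}q$. Since $q$ is concave and nonnegative, $q\ge q^*\omega$. Therefore $\Psi'$ tends to $-\infty$ at 0 and to $+\infty$ at 1.

Let $\ell$ be a supporting line of $\operatorname{vex}(h+\Psi)$ at $\lambda$, and set

$$g=h+\Psi-\ell\ge0.$$

The function $g$ is continuous, decreasing near 0, and increasing near 1. It has a zero in $(0,\lambda]$ and a zero in $[\lambda,1)$, since otherwise a slight tilt of $\ell$ would give a linear minorant that is larger at $\lambda$. Let $\pi_1\le\lambda\le\pi_2$ be the nearest such zeros. The *standard stopping rule* stops as soon as $\lambda_n\notin(\pi_1,\pi_2)$. In particular, it takes no observations if $g(\lambda)=0$.

Define the *waste* of a procedure by

$$W=E\sum_{n<N}\int(q_{j_n}-q)(u(y))\,k^{(n)}(y)\,dy\ \ge 0.$$

THEOREM 3.1. *Every procedure has risk*

$$r=\bar\rho(\lambda)+W+Eg(\lambda_N). \tag{5}$$

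*Consequently $\rho\ge\bar\rho$.*

PROOF. By (1) and (3), with $j=j_n$,

$$q_j(u(y))k^{(n)}(y)=\lambda_n\frac{c_{0j}}{I_{0j}}k_{0j}(y-x_n)+(1-\lambda_n)\frac{c_{1j}}{I_{1j}}k_{1j}(y-x_n). \tag{6}$$

By Lemma 2.1(a), the integral of (6) is exactly the conditional expected cost of the observation. Lemma 2.2 shows that the total expected cost is $W+\int q(u(y))L(y)\,dy$. By Lemma 2.1(c), the last integral is $E\Psi(\lambda_N)-\Psi(\lambda)$. Add $Eh(\lambda_N)$ and use $E\ell(\lambda_N)=\ell(\lambda)=\bar\rho(\lambda)+\Psi(\lambda)$.

One may think of $L(y)\,dy$ as the information bought at log odds $y$. The distribution of the final posterior probability fixes this amount, and the plan determines only the price paid for it. An index plan overpays only on steps that cross a corner of $q$. The standard stopping rule buys unnecessary information only on the last step.

**4. Nearly minimizing procedures.** To measure the length of a step, define

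$$F(t)=\max_{i,j}\frac1{I_{ij}}\int_{|s|>t}k_{ij}(s)\,ds,\qquad V=\int_0^\infty\min(t,1)F(t)\,dt.$$

The function $F$ decreases continuously from 1 to 0. Bounds involving $V$ are trivial unless it is finite, as we now suppose.

Choose $d$ with $F(d)=\frac12$, and put $B=\int_0^1F$ and $\psi(t)=\int_0^t\min(s,1)\,ds$. Then

$$\psi(d)\le2V,\qquad d\min(d,1)\le4V,\qquad B^2\le2V,\qquad dB\le4V. \tag{7}$$

The first inequality holds because $F\ge\frac12$ on $[0,d]$, and it implies the second. The third follows from $B^2=2\int_0^1F(t)\int_0^tF(s)\,ds\,dt$. The fourth follows from the second and $B\le1$ if $d\ge1$, and from the second and third if $d\le1$.

LEMMA 4.1. (a) *For every prior probability, every procedure, and every real $z$,*

$$E_0\sum_{n<N,\ x_n\ge z}\ \int_{-\infty}^z\min(1,z-y)\,k_{0j_n}(y-x_n)\,dy\le18V.$$

(b) *If $x\ge z$, $E_0N<\infty$, and $x_n\ge z$ for all $n<N$, then $\int_{-\infty}^zL_0\le320V$.*

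(c) *If $|X_j|\le\delta$ for all $j$, both bounds can be replaced by $\delta^2/2$.*

PROOF. For $t\ge0$ let

$$G(t)=E_0\sum_{n<N}I_{0j_n}1\{z\le x_n\le z+t\}.$$

Each $k_{0j}$ has at least half its mass in $[-d,d]$. Hence, by Lemma 2.2,

$$G(t)\le2\int_{z-d}^{z+t+d}L_0. \tag{8}$$

If $f\ge0$ is nonincreasing and $G\le G^*$, with $G^*$ nondecreasing and absolutely continuous, integration over the level sets of $f$ gives

$$\int_{[0,\infty)}f\,dG\le f(0)G^*(0)+\int_0^\infty f\,(G^*)'. \tag{9}$$

(a) A step from $x_n=z+t$ contributes at most $I_{0j_n}f(t)$, where $f(t)=\int_0^1F(t+s)\,ds$. Here $f(0)=B$ and $\int f=V$. Since $L_0\le1$, we can take $G^*(t)=2(t+2d)$. The sum is therefore at most $4dB+2V\le18V$.

(b) Put $Z=\int_{-\infty}^zL_0$, which is finite by Lemma 2.2, and put $\zeta=L_0(z)$. Lemma 2.1(a) gives

$$\zeta\le\min(1,\sqrt{2Z}),\qquad L_0(y)\le\zeta+\min[1,(y-z)^+].$$

By (8) we can take $G^*(t)=2\zeta(t+2d)+2\psi(t+d)$. Lemma 2.2 gives $Z\le\int F\,dG$, so (9) yields

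$$Z\le4\zeta d+2\psi(d)+2\zeta\int_0^\infty F+2\int_0^\infty F(t)\min(t+d,1)\,dt.$$

The first integral is at most $B+V$, and the second is at most $V+dB\le5V$. By (7), $\zeta B\le2\sqrt{VZ}$. Considering $d\le1$ and $d>1$ separately, we also get $\zeta d\le\sqrt{8VZ}+4V$. Thus

$$Z\le16\sqrt{VZ}+32V\le Z/2+160V.$$

(c) The profiles vanish outside $[-\delta,\delta]$. The sum in (a) is then at most $\int_{z-\delta}^z(z-y)L_0(y)\,dy\le\delta^2/2$. In (b), $L_0$ vanishes to the left of $z-\delta$ and has slope at most 1.

LEMMA 4.2. *Under any plan, the standard stopping rule satisfies $Eg(\lambda_N)\le640q^*V$. If $|X_j|\le\delta$ for all $j$, it satisfies $Eg(\lambda_N)\le q^*\delta^2$.*

PROOF. We may assume $\pi_1<\lambda<\pi_2$. Let $U$ be the continuously differentiable function that vanishes on $[\pi_1,\pi_2]$ and has $U''=\Psi''$ outside it.

Let $h_2$ be a linear piece of $h$ that is active at $\pi_2$. Then $h_2+\Psi-\ell\ge g\ge0$, with equality throughout at $\pi_2$. The left member therefore has derivative zero there, and so it equals $U$ on $[\pi_2,1)$. The same argument applies at $\pi_1$, and hence $g(\lambda_N)\le U(\lambda_N)$. By Lemma 2.1(c),

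$$EU(\lambda_N)=\int_{u(y)\notin[\pi_1,\pi_2]}q(u(y))L(y)\,dy. \tag{10}$$

Let $u(z)=\pi_2$. For $y<z$ we have $L(y)\le L_0(y)$, so Lemma 4.1 bounds this part of (10) by $320q^*V$, or by $q^*\delta^2/2$. The other part is symmetric.

THEOREM 4.1. *An index plan with the standard stopping rule has risk*

$$r\le\bar\rho(\lambda)+712\,q^*V.$$

*If $|X_j|\le\delta$ for all $j$, then $r\le\bar\rho(\lambda)+3q^*\delta^2$. Ties may be broken arbitrarily.*

PROOF. Let $q$ have corners $\xi_l\in(0,1)$, at which its slope decreases by $\nu_l$. Integration by parts gives

$$\sum_l\nu_l\,\omega(\xi_l)=2\int_0^1q-q(0)-q(1)\le2q^*. \tag{11}$$

Since $q_{j_n}$ is a supporting line of $q$ at $\lambda_n$,

$$(q_{j_n}-q)(u)\le\sum_l\nu_l|u-\xi_l|\,\big(1\{\lambda_n\le\xi_l<u\}+1\{u<\xi_l\le\lambda_n\}\big).$$

Fix a corner $\xi=u(z)$ and consider the first indicator, for which $x_n\ge z>y$. By (3),

$$(u(y)-\xi)k^{(n)}(y)=(1-\xi)(1-e^{y-z})\,\lambda_nk_{0j_n}(y-x_n).$$

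Apart from the factor $\nu_l$, the contribution to $W$ is thus at most

$$(1-\xi)\,\lambda E_0\sum_{n<N,\ x_n\ge z}\ \int_{-\infty}^z\min(1,z-y)\,k_{0j_n}(y-x_n)\,dy. \tag{12}$$

Let $\tau$ be the first $n$ with $x_n\ge z$. Then

$$\lambda P_0(\tau<N)=E(\lambda_\tau;\ \tau<N)\le\xi.$$

Applying Lemma 4.1(a) conditionally at time $\tau$, we see that (12) is at most $18V\omega(\xi)$. The second indicator gives the same bound by symmetry. Now (11) yields, for every stopping rule,

$$W\le72q^*V. \tag{13}$$

In the bounded case the same argument gives $W\le2q^*\delta^2$. Theorem 3.1 and Lemma 4.2 complete the proof.

Suppose next that $c_{0j}=c_{1j}=c_j$, and put $I_j(\lambda)=\lambda I_{0j}+(1-\lambda)I_{1j}$. A *Bradt–Karlin plan* chooses $j_n$ to maximize $I_j(\lambda_n)/c_j$. For equal costs this is the plan discussed in [7]. Let $\gamma=\max_{i,j}I_{ij}/\iota_j$.

THEOREM 4.2. *If the costs do not depend on the hypothesis, a Bradt–Karlin plan with the standard stopping rule has risk*

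$$r\le\bar\rho(\lambda)+(640+32\gamma^2)\,q^*V.$$

PROOF. Since $|k_{1j}-k_{0j}|\le\min(|s|,1)(k_{0j}+k_{1j})$,

$$|I_{1j}-I_{0j}|\le\int|k_{1j}-k_{0j}|\le2\gamma B\iota_j. \tag{14}$$

The absolute slope of $q_j$ is $(\min q_j)\,|I_{1j}-I_{0j}|/\iota_j$. For a linear piece of $q$ we have $\min q_j\le q^*$, so $q$ has Lipschitz constant at most $2\gamma Bq^*$.

Jensen's inequality gives $c_j/I_j(u)\le q_j(u)$ for every $j$. The experiment chosen therefore satisfies $c_{j_n}\le q(\lambda_n)I_{j_n}(\lambda_n)$. By (6), its contribution to the waste is at most

$$\int[q(\lambda_n)-q(u(y))]\,k^{(n)}(y)\,dy.$$

By (3), $|u(y)-\lambda_n|k^{(n)}(y)=\omega(\lambda_n)|k_{1j_n}-k_{0j_n}|(y-x_n)$. Together with (14), this gives

$$W\le4\gamma^2B^2q^*\,E\sum_{n<N}\omega(\lambda_n)I_{j_n}(\lambda_n).$$

Put $\tilde\omega(y)=\max_{|s|\le d}\omega(u(y+s))$, whose integral is $1+d/2$. At least half the mass of $k^{(n)}$ lies within $d$ of $x_n$. The last expectation is therefore at most $2\int\tilde\omega L\le2+d$. By (7), $B^2(2+d)\le8V$, so $W\le32\gamma^2q^*V$. Apply Theorem 3.1 and Lemma 4.2.

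We now express these bounds in numbers of observations. Put $c=\max c_{ij}$ and $\iota=\max\iota_j$.

COROLLARY 4.1. *Assume* (M).

(a) *If $p>4$ and $A=1+2\kappa^p/(p-4)$, the procedure of Theorem 4.1 satisfies*

$$\bar\rho\le\rho\le r\le\bar\rho+712Ac.$$

*The procedure of Theorem 4.2 satisfies the same inequalities with $640+32\kappa^4$ in place of $712$.*

(b) *If $p=4$, the same statements hold with $A=\min\{m\kappa^4,\ 1+\kappa^4[1+\log^+(1/\iota)]\}$.*

(c) *If $2<p<4$, they hold with $A=C(p,\kappa)(1+\iota^{p/2-2})$.*

PROOF. Since $q\le q_j\le c/\iota_j$ for each $j$, we have $q^*\iota\le c$. It suffices to show that $\gamma\le\kappa^2$ and $V\le A\iota$.

Put $\sigma_j=\max(\iota_j^{1/2},\iota_j)$ and $\sigma=\max\sigma_j$. We have $I_{ij}\le E_i|X_j|\le\kappa\sigma_j$. The inequality $|p_1-p_0|\le(p_0+p_1)|X|/2$ also gives $I_{0j}+I_{1j}\le\kappa^2\sigma_j^2$. As $\iota_j=\min(\sigma_j,\sigma_j^2)$, it follows that $\gamma\le\kappa^2$.

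By Lemma 2.1(a) and symmetry,

$$\int_{|s|>t}k_{ij}\le\sum_{i'=0}^1E_{i'}[\min(X_j^2,|X_j|);\ |X_j|>t]\le2\kappa^p\sigma_j^p\min(t^{2-p},t^{1-p}).$$

The ratio $\sigma_j^p/\iota_j$ increases with $\iota_j$. Using $F\le1$ on $[0,\sigma]$, we obtain

$$V\le\iota+\frac{2\kappa^p\sigma^p}{\iota}\int_\sigma^\infty\min(t^{3-p},t^{1-p})\,dt.$$

Evaluating the integral for $\sigma\le1$ and for $\sigma>1$ gives every stated bound except $m\kappa^4$. For that bound, note that

$$\int_0^t\psi(s)\min(1,t-s)\,ds\le\min(t^4/24,\ t^2/2).$$

When $p=4$, it follows that

$$V\le\sum_j\iota_j^{-1}\int\psi(|s|)\max_ik_{ij}(s)\,ds\le\sum_j\kappa^4\iota_j\le m\kappa^4\iota.$$

Theorem 3.1 requires no moment condition. Thus experiments whose deletion leaves $q$ unchanged may be discarded before applying the corollary, and the comparison with the Bayes risk of the original problem remains valid.

As a first illustration, suppose that every outcome of every experiment has probability at least $\epsilon$ under both hypotheses. Pinsker's inequality gives $X_j^2\le\iota/(2\epsilon^2)$. By Theorem 4.1, the index procedure is within $3c/(2\epsilon^2)$ of the Bayes risk, however close the hypotheses are and however large the losses.

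As a second illustration, suppose that sampling never stops and that $c_{ij}$ is the regret from playing arm $j$ under $H_i$. This is the bandit problem with a two-point prior, studied for two arms by Feldman [6] and Keener [10]. Under every plan $\lambda_n$ tends to 0 or 1. Taking $N=n\to\infty$ in the proof of Theorem 3.1 shows that the total expected regret is

$$W+\int q(u(y))\,[\lambda\min(1,e^{x-y})+(1-\lambda)\min(1,e^{y-x})]\,dy.$$

The integral does not depend on the plan. If (M) holds with $p>4$, then (13) shows that an index plan is within $72Ac$ of the optimum, for any number of arms.

**5. Application to error probabilities and sample sizes.** For one experiment, Wald [18] gave lower bounds for the two expected sample sizes of a test, and Wald and Wolfowitz [19] proved the optimality of the probability ratio test. With several experiments there are $2m$ quantities $E_iN_j$, where $N_j$ counts the performances of experiment $j$.

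Fix $\alpha_0,\alpha_1>0$ with $\alpha_0+\alpha_1<1$. Let $k_0^\alpha,k_1^\alpha$ be the profile of the two-outcome experiment whose first outcome has probability $\alpha_0$ under $H_0$ and $1-\alpha_1$ under $H_1$. An *allocation* $f$ consists of nonnegative measurable functions $f_1,\dots,f_m$ on the line with sum 1. Put

$$n_{ij}(f)=\frac1{I_{ij}}\int f_j\,k_i^\alpha .$$

An *interval test* continues while the log likelihood ratio lies in a bounded open interval, and uses each experiment on a single, possibly empty, subinterval.

THEOREM 5.1. (a) *If a test rejects $H_i$ with $P_i$-probability at most $\alpha_i$ for $i=0,1$, there is an allocation $f$ such that $E_iN_j\ge n_{ij}(f)$ for all $i,j$.*

(b) *Assume* (M) *with $p>4$. For every allocation $f$ there is a finite mixture of interval tests, with error probabilities at most $\alpha_0,\alpha_1$, such that*

$$\sum_{i,j}[E_iN_j-n_{ij}(f)]^+\le1425A,$$

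*where $A$ is as in Corollary* 4.1(a).

PROOF. Take $\lambda=\frac12$, so that $x=0$.

(a) Let $L_{ij}$ be the part of the sum for $L_i$ in Lemma 2.2 that comes from experiment $j$. Change of measure gives $L_{1j}(y)=e^yL_{0j}(y)$. Hence there is an allocation with $L_{ij}=f_jL_i$ for both $i$, and $I_{ij}E_iN_j=\int f_jL_i$. Restricting the integrals that define the profile to the rejection region or its complement shows that $L_i\ge k_i^\alpha$.

(b) Associate with each test the vector consisting of its two error probabilities and the numbers $E_iN_j$. Let $K$ be the convex hull of the vectors of interval tests. Let $K'$ be the convex set of all real vectors satisfying the asserted inequalities.

Suppose these sets are disjoint. They can then be separated by a nonzero linear functional with coefficients $w_i,c_{ij}$. The coefficients are nonnegative because $K'$ is unbounded below in each coordinate. With $c=\max c_{ij}$, the functional is bounded below on $K$ by the positive number

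$$\sum_iw_i\alpha_i+\sum_{i,j}c_{ij}n_{ij}(f)+1425Ac. \tag{15}$$

If $c_{0j}=c_{1j}=0$ for some $j$, probability ratio tests based on experiment $j$ make the functional arbitrarily small, which is impossible.

Otherwise regard the coefficients as losses and costs, so that the functional is twice the risk. Let $\lambda'$ be the posterior probability for the two-outcome experiment. By (2), Lemma 2.1(c), the inequality $q\le\sum f_jq_j$, and (3),

$$2\bar\rho(\tfrac12)\le2[E(h+\Psi)(\lambda')-\Psi(\tfrac12)]\le\sum_iw_i\alpha_i+\sum_{i,j}c_{ij}n_{ij}(f).$$

The index procedure that breaks ties by the least $j$ is an interval test, since the $q_j$ are linear. Its risk is at most $\bar\rho(\frac12)+712Ac$. This contradicts (15).

Thus, under (M) with $p>4$, every test with error probabilities at most $\alpha_0,\alpha_1$ can be replaced by a mixture of interval tests obeying the same error bounds. The total increase in the $2m$ expected sample sizes is bounded by a constant depending only on $p$ and $\kappa$.

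**6. Comparison with other plans.** In this section all costs are 1 and the prior probability is $\frac12$. We consider families of problems in which $I\to0$ and $\max_{i,j}|I_{ij}/I-1|\to0$. Both losses equal $\theta/I$, where $\theta>0$ is fixed.

Then $Iq\to1$ uniformly. Up to a linear function, $I\Psi$ converges to

$$\Psi_0(u)=(2u-1)\log\frac u{1-u},\qquad \Psi_0''=\omega^{-2}.$$

The function $h+\Psi$ is strictly convex on each side of a concave corner at $\frac12$, and $\ell$ is its double tangent. Consequently $(\pi_1,\pi_2)\to(1-\pi,\pi)$, where $\Psi_0'(\pi)=\theta$. Any $\pi\in(\frac12,1)$ is obtained by a suitable $\theta$. Since $\bar\rho\le\rho\le h$, the Bayes risk has order $1/I$.

For $\lambda,u\in[\pi_1,\pi_2]$ put

$$T(\lambda,u)=\frac{[\min(\lambda,u)-\pi_1][\pi_2-\max(\lambda,u)]}{\pi_2-\pi_1}.$$

LEMMA 6.1. *There are positive constants $C_1,C_2$, depending only on $\theta$, with the following property for small $I$. Suppose a procedure has risk $\bar\rho+D$, where $D\le1/I$. Let $Q$ be an interval of length $3t$ with $u(Q)\subset[\pi_1,\pi_2]$. Then*

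$$I\,E\sum_{n<N}1\{x_n\in Q\}\ge C_1t^2-C_2\big[t\sqrt{ID}+F(t)\big].$$

PROOF. Let $\Delta(u)$ be the distance from $u$ to $\{\pi_1,\pi_2\}$. On each side of $\frac12$ we have $g''\ge2/I$, so $g\ge\Delta^2/I$. By (5), $E\Delta(\lambda_N)\le\sqrt{ID}$.

The function $|\cdot-u|$ differs by at most $2\Delta$ from the linear function that agrees with it at $\pi_1$ and $\pi_2$. Hence (4) gives

$$\omega(u(y))L(y)\ge T(\tfrac12,u(y))-\sqrt{ID}.$$

On the middle third $Q'$ of $Q$, the first term on the right is at least a positive constant times $t$. On the other hand, Lemma 2.2 gives

$$\int_{Q'}L\le2I\Big[E\sum_{n<N}1\{x_n\in Q\}+F(t)EN\Big].$$

Since $EN\le r\le(\theta+1)/I$, the result follows.

Consider now the dosage problem of [7] with closer hypotheses. A normal variable has variance 1 and mean $-\mu$ under $H_0$ or $\mu$ under $H_1$. The experiment with level $a$ reports whether the variable exceeds $a$. Two levels are available, $-a$ and $a+b\mu$, which we label $-$ and $+$. With $\varphi,\Phi$ the standard normal density and distribution function, put

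$$J(a)=\frac{\varphi(a)^2}{\Phi(a)\Phi(-a)},\qquad I=2\mu^2J(a).$$

For fixed $a,b$, condition (M) holds uniformly as $\mu\to0$, for any fixed $p$. The index and Bradt–Karlin procedures therefore have risk $\rho+O(1)$, while $\rho$ has order $\mu^{-2}$.

THEOREM 6.1. *For each plan below there are $a,b,\theta$ and $C>0$ such that, for all small $\mu$, every procedure using that plan has risk at least $\rho+C/\mu$.*

(a) *Haggstrom's plan: minimize $\rho_j'(\lambda_n)$, the least risk among procedures that use experiment $j$ exclusively and at least once.*

(b) *Chernoff's plan: maximize $I_{ij}$, where $H_i$ currently has the greater likelihood.*

(c) *The plan that maximizes the expected one-step decrease of $U(\lambda_n)$, where $U$ is any fixed $C^4$ function on $(0,1)$ such that $U''<0$ and $\omega^2U''$ is not constant.*

Part (c) includes Shannon entropy and the posterior variance $\omega$. If $\omega^2U''$ is a negative constant, Lemma 2.1(c) shows that the plan is that of Bradt and Karlin.

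PROOF. For level $a$, Taylor expansion of the Bernoulli information numbers gives, locally uniformly in $a$,

$$I_0+I_1=4\mu^2J(a)+O(\mu^4),\qquad I_1-I_0=\mu^3S(a)+O(\mu^5),$$

where

$$S(a)=\frac{4\varphi(a)^3[\Phi(a)-\Phi(-a)]}{3[\Phi(a)\Phi(-a)]^2}.$$

The function $J$ is even and not constant, while $S$ is odd and positive for $a>0$. Fix $a>0$ with $J'(a)\ne0$. By the choice of $b$, the number $\xi=\frac12+bJ'(a)/S(a)$ can be any point of $(0,1)$. For some $\beta>0$, uniformly for bounded $u$,

$$I_+(u)-I_-(u)=2S(a)\mu^3(\xi-u)+O(\mu^4), \tag{16}$$

$$q_+(u)-q_-(u)=\beta(u-\xi)/\mu+O(1). \tag{17}$$

It suffices to find a fixed nondegenerate compact interval in $(1-\pi,\pi)\setminus\{\xi\}$ on which the plan chooses the level with the higher price. Indeed, the steps have length $O(\mu)$, so by (17) each observation taken there contributes at least a constant times $\mu$ to $W$. If $D=r-\bar\rho\le1/\mu$, Lemma 6.1 shows that the expected number of these observations is at least a constant times $\mu^{-2}$. In either case $D$ is at least a constant times $1/\mu$, whereas $\rho=\bar\rho+O(1)$.

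(a) Let $\bar\rho_\pm$ be (2) computed for one level alone. Theorems 3.1 and 4.1 give $\rho'_\pm=\bar\rho_\pm+O(1)$ on compact subsets of $(1-\pi,\pi)$. Bound $\bar\rho_+$ above by using the chord between the two contact points belonging to $\bar\rho_-$. By (17), uniformly on such subsets,

$$\mu[\rho'_+(\lambda)-\rho'_-(\lambda)]\le\beta\int_{1-\pi}^{\pi}T(\lambda,u)\frac{u-\xi}{\omega(u)^2}\,du+o(1),$$

where $T$ now has the limiting endpoints.

Take $\lambda=\xi$ and let $\xi$ approach $\pi$. The negative part of the integral has exact order $\pi-\xi$, and the positive part is $O((\pi-\xi)^3)$. We can therefore fix $\xi<\pi$ so that the integral is negative for $\lambda$ near $\xi$. On an interval to the right of $\xi$, the plan then chooses $+$, which has the higher price.

(b) Take $\xi\in(\frac12,\pi)$. By (16) at $u=1$, the plan chooses $-$ whenever $\lambda_n>\frac12$. This level has the higher price on compact subsets of $(\frac12,\xi)$.

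(c) Put $v(y)=-(\omega^2U'')(u(y))>0$, and let $k=\lambda k_{0j}+(1-\lambda)k_{1j}$. On the support of $k$ we have $k_{1j}-k_{0j}=sk(s)[1+O(\mu)]$. By Lemma 2.1(c), the expected decrease of $U$ at $\lambda=u(x)$ is

$$v(x)I_j(\lambda)+v'(x)(I_{1j}-I_{0j})+O(\mu^4)=v(x)\,I_j\!\left(\lambda-\frac{v'(x)}{v(x)}\right)+O(\mu^4),$$

locally uniformly in $x$.

Choose $x$ with $v'(x)\ne0$. Take $\xi\in(0,1)$ strictly between $\lambda$ and $\lambda-v'(x)/v(x)$, and take $\pi$ so that $\lambda\in(1-\pi,\pi)$. By (16) and (17), the plan chooses the level with the higher price throughout a fixed neighborhood of $\lambda$. This completes the proof.

For entropy, $\lambda-v'/v=1-\lambda$. To this order, maximizing Shannon information uses the Bradt–Karlin criterion with its two weights interchanged.

The last theorem shows that the dependence on $\iota$ in Corollary 4.1(b) and (c) cannot be improved.

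THEOREM 6.2. *Let $2<p\le4$. There are problems satisfying* (M) *with $\kappa=3$, with all $I_{ij}=I\to0$, and a plan that is both an index plan and a Bradt–Karlin plan, such that every procedure using it satisfies*

$$r-\rho\ge\begin{cases}C\,I^{p/2-2},&p<4,\\ C\log(1/I),&p=4,\end{cases}$$

*where $C>0$ depends only on $p$.*

PROOF. The symmetric two-outcome experiment with $X=\pm s$ has both information numbers equal to $i(s)=s\tanh(s/2)$. Call $s$ its size. Let $I=i(\epsilon)$ with $\epsilon\to0$, and include the experiment of size $\epsilon$.

For each $l\ge1$ with $t_l=4^{-l}\ge\epsilon^{1/3}$, include a randomized experiment $l$, as follows. With probability $\eta_l=(\epsilon/(6t_l))^p$ it has size $6t_l$. With probability $1-\eta_li(6t_l)/I$ it has size $\epsilon$. Otherwise it is uninformative. The case that occurs is reported. These probabilities are legitimate because $i(s)$ increases and $i(s)/s^2$ decreases.

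All information numbers equal $I$, so every plan is both an index plan and a Bradt–Karlin plan. Also $E_i|X_j|^p\le2\epsilon^p$, which gives (M) for small $\epsilon$, and $F(t)\le(\epsilon/t)^{p-2}$ for $t\ge\epsilon$. Theorem 4.1, applied to the experiment of size $\epsilon$ alone, shows that $\rho\le\bar\rho+O(1)$.

Choose $\theta$ so that $\pi_1,\pi_2$ have log odds $\pm1$. Take any plan that uses experiment $l$ on $Q_l=[1-4t_l,1-t_l)$. Each observation taken in $Q_l$ contributes at least a constant times $\eta_lt_l^2$ to $\int_1^\infty L$, since its large upward step passes 1 by at least $2t_l$.

For a test, the function $U$ in Lemma 4.2 satisfies $U\le g$. Equation (10) holds for every stopping rule, so (5) gives

$$D=r-\bar\rho\ge I^{-1}\int_1^\infty L.$$

We may suppose that $D\le I^{p/2-2}$ if $p<4$, and that $D\le\log(1/I)$ if $p=4$, since otherwise the conclusion holds. For small $\epsilon$, Lemma 6.1 then shows that the expected number of observations in $Q_l$ is at least a constant times $t_l^2/I$. This applies to $l=1$ when $p<4$, and uniformly to all $l$ when $p=4$. Summing over these indices gives

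$$D\ge C'\epsilon^{p-4}\sum_lt_l^{4-p}$$

with $C'>0$. For $p=4$ the number of terms has order $\log(1/I)$, and the theorem follows.

Finally, consider the numerical example in [7], where $\mu=1$ and the levels are $0$ and $\pm.4642$. Level 0 has both information numbers approximately $1.139$, and level $.4642$ has $I_0\approx.898$ and $I_1\approx1.271$. The index plan uses the upper level for $\lambda<.279$, the lower level for $\lambda>.721$, and level 0 in between, whatever the losses. The Bradt–Karlin change points reported in [7] are $.3535$ and $.6465$. With the losses used there, only a few observations are taken and our bounds on the excess risk are too coarse to be useful. They remain unchanged, however, as the losses and the sample size grow.
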